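# LOCAL SHARPNESS AND THE NUMBER OF OBJECTIVES IN NONCONVEX VECTOR PERTURBATION DUALITY

Claude

*Autonomous unpublished manuscript*

The basic functions giving strong duality for all closed vector problems are characterized, both in the dual feasible class and in the class bounded above. For closed problems bounded above, with a pointed order, a compact perturbation set in $\mathbb R^m$ and a linear space of Lipschitz multipliers whose only common zero is $0$, sharpness is needed only near $0$ once there are $m+3$ objectives. This number is optimal.

## 1. INTRODUCTION

Tran Quoc Chien [1, Theorem 2.4] proves the equality $\operatorname{Sup}f(X)=\operatorname{Inf}\nu(\mathscr D_0)$ of the primal and dual optimal sets when the value function is $\psi$-regular. He obtains regularity from dual feasibility, upper semicontinuity and sharpness of the basic function $\psi$ [1, Theorem 2.7]. Sharpness is a global requirement: one multiplier must penalize every objective at every perturbation outside a small neighbourhood of $0$.

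For one objective, conditions of this kind go back to Lindberg [2], Balder [3], and Dolecki and Kurcyusz [4]. The equivalence of a zero gap with semicontinuity is treated in [5, 6]. The closest vector results that we know, by Huang and Yang [7] and Huy and Kim [8], concern augmented Lagrangians, whose penalty terms are also global. Exact multipliers are obtained from calmness in [9] and from Lipschitz conditions in [10]. In multiobjective integer programming, matrix multipliers are known to improve on the convex hull bound in some cases [11, 12].

Section 2 replaces the hypotheses of [1] by necessary and sufficient ones. For problems bounded above, the right condition allows the penalized objective to change with the perturbation. This leads to our main results, Theorems 3.4 and 3.5: under the assumptions of Section 3, local sharpness suffices with $m+3$ objectives, and may fail to suffice with $m+2$. Section 4 gives a local criterion for dual attainment when the multiplier space is complete.

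We use the scalarization of Gerth and Weidner [13], Whitney's projection argument, the Borsuk–Ulam theorem and Bishop's peak point iteration [14].

In what follows $V$ is a real linear space, $V_+\ne V$ is a convex cone and $e\in\operatorname{cor}V_+$. As in [1, Theorem 2.4], $a>b$ means $a-b\in\operatorname{cor}V_+$. Algebraic closure does not change the core, so we take $V_+$ algebraically closed and write $a\geqq b$ for $a-b\in V_+$. Put
$$\sigma(z)=\sup\{t\mid z\geqq te\},\qquad \tau(z)=-\sigma(-z),\qquad |z|=\max\{\tau(z),\tau(-z)\}.$$
The function $\sigma$ is superlinear, $\tau$ is sublinear and $\sigma\le\tau$. Both are finite, monotone and 1-Lipschitz for the seminorm $|\cdot|$, and both increase by $t$ when $te$ is added to the argument. Further, $V_+=\{\sigma\ge0\}$ and $\operatorname{cor}V_+=\{\sigma>0\}$. If $V_+$ is pointed, $|\cdot|$ is a norm. For $\mathbb R^n_+$ and $e=(1,\dots,1)$, $\sigma$ and $\tau$ are the least and the greatest coordinate.

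Finally,
$$\operatorname{Sup}A=\{v\notin A-\operatorname{cor}V_+\mid v-\operatorname{cor}V_+\subset A-\operatorname{cor}V_+\},$$
$\operatorname{Inf}A=-\operatorname{Sup}(-A)$ and $\operatorname{Min}A=A\cap\operatorname{Inf}A$.

## 2. DUALITY FOR AN ARBITRARY BASIC FUNCTION

Let $Q$ be a topological space with a distinguished point $0$. The letter $U$ always denotes a neighbourhood of $0$. Let $Y\neq\emptyset$, and let $\psi\colon Q\times Y\to V$ satisfy $\psi(0,y)=0$.

A *problem* is a function $\phi\colon X\times Q\to V\cup\{-\infty\}$. We write $F(q)=\phi(X,q)\cap V$ and assume that $f(X):=F(0)$ is nonempty. The dual of [1] is given by
$$\nu(y)=\{v\mid \phi(x,q)\not>v+\psi(q,y)\ \ \forall x,q\},\qquad \nu(\mathscr D_0)=\bigcup_{y\in Y}\nu(y).$$
*Strong duality* means $\operatorname{Sup}f(X)=\operatorname{Inf}\nu(\mathscr D_0)$.

**2.1. Definition.** A problem is *dual feasible* if $\nu(\mathscr D_0)\ne\emptyset$, and *bounded* if $\phi\leqq w$ for some $w\in V$. It is *closed* if for all $v\in\operatorname{Sup}f(X)$ and $\varepsilon>0$ there is $U$ such that $\phi\not>v+\varepsilon e$ at every point of $X\times U$.

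For example, a problem is closed if $X$ is compact and the sets $\{\phi\geqq v\}$ are closed. For dual feasible problems, the upper semicontinuity of [1, Definition 2.5] implies closedness, with $U$ independent of $v$. The converse fails for $\phi(x,q)=(x,-x+\min\{1,|qx|\})$ on $\mathbb R\times\mathbb R$, ordered by $\mathbb R^2_+$.

Set
$$\rho(q,v)=\sup_{z\in F(q)}\sigma(z-v),\qquad \bar\rho(v)=\inf_U\sup_{q\in U}\rho(q,v),$$
$$\rho^*(v)=\inf_{y\in Y}\sup_{q\in Q}\rho(q,v+\psi(q,y)).$$
Each of these functions $k(v)$ satisfies
$$k(v+z)\le k(v)-\sigma(z),\qquad k(v+te)=k(v)-t. \tag{2.1.1}$$
Taking $q=0$ gives $\rho(0,\cdot)\le\bar\rho$ and the weak duality $\rho(0,\cdot)\le\rho^*$.

**2.2. Lemma.** For a bounded or dual feasible problem,
$$\operatorname{Sup}f(X)=\{\rho(0,\cdot)=0\},\qquad \nu(\mathscr D_0)+\operatorname{cor}V_+=\{\rho^*<0\},\qquad \operatorname{Inf}\nu(\mathscr D_0)=\{\rho^*=0\}.$$
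Strong duality is equivalent to $\rho^*=\rho(0,\cdot)$, and closedness to $\bar\rho=\rho(0,\cdot)$.

Proof. We have $f(X)-\operatorname{cor}V_+=\{\rho(0,\cdot)>0\}$. Also, $v\in\nu(y)$ if and only if $\sup_q\rho(q,v+\psi(q,y))\le0$. Together with (2.1.1), these facts give the three formulas. Since $\rho(0,\cdot)$ is finite, each line $v+\mathbb Re$ meets $\operatorname{Sup}f(X)$ exactly once. The two equivalences now follow from (2.1.1). □

**2.3. Definition.** The function $\psi$ is *almost sharp* if for all $y_0\in Y$, $U$ and $M,\varepsilon>0$ there is $y$ such that every $q$ satisfies
$$\psi(q,y)\geqq\psi(q,y_0)+Me\quad\text{or}\quad\big(q\in U\text{ and }\psi(q,y)\geqq-\varepsilon e\big). \tag{2.3.1}$$
It is *laterally sharp* if for all $U$ and $M,\varepsilon>0$ there is $y$ such that every $q$ satisfies
$$\tau(\psi(q,y))\ge M\quad\text{or}\quad\big(q\in U\text{ and }\psi(q,y)\geqq-\varepsilon e\big). \tag{2.3.2}$$

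A sharp function in the sense of [1, Definition 2.6] is almost sharp. Here we take the vector $v_+$ of that definition to be arbitrary, as it is in the proof of [1, Theorem 2.7].

**2.4. Lemma.** Let $N>0$, let $\gamma\colon Q\to[0,\infty)$ be bounded and continuous at $0$, and let $\gamma(0)=0$. The problem
$$X=\{x\in V\mid\sigma(x)=0,\ \tau(x)\le N\},\qquad\phi(x,q)=x+\gamma(q)e$$
is closed and bounded, and $0\in\operatorname{Sup}f(X)$. If $\varepsilon\ge0$ and $\varepsilon e\in\nu(y)$, then every $q$ satisfies
$$\psi(q,y)\geqq(\gamma(q)-\varepsilon)e\quad\text{or}\quad\tau(\psi(q,y))\ge N-\varepsilon.$$

Proof. Boundedness is clear. We have $\rho(q,v)=\rho(0,v)+\gamma(q)$ and $\rho(0,0)=0$, which gives the other initial assertions.

If both alternatives fail, $z=\psi(q,y)+(\varepsilon-\gamma(q))e$ satisfies $\sigma(z)<0$ and $\tau(z)<N$. For some $t\in(0,1)$, the point $x=(1-t)z+tNe$ has $\sigma(x)=0$. Then $x\in X$ and $x>z$, contrary to $\varepsilon e\in\nu(y)$. □

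**2.5. Theorem (strong duality).**

(a) Strong duality holds for all closed dual feasible problems if and only if $\psi$ is almost sharp.

(b) It holds for all closed bounded problems if and only if $\psi$ is laterally sharp.

(c) Let each $\psi(\cdot,y)$ be $|\cdot|$-continuous at $0$. Suppose that $\psi$ is almost sharp and the problem is dual feasible, or that $\psi$ is laterally sharp and the problem is bounded. Then $\rho^*=\bar\rho$, so strong duality holds if and only if the problem is closed.

Proof. For sufficiency we show $\rho^*\le\bar\rho$. Let $t>\bar\rho(v)$ and $\varepsilon>0$, and choose $U$ on which $\rho(\cdot,v)\le t$.

In case (a), take $v_0\in\nu(y_0)$ and $M>|v-v_0|+|t|$, and choose $y$ by (2.3.1). Under the first alternative,
$$\rho(q,v+\psi(q,y))\le\rho(q,v_0+\psi(q,y_0))+|v-v_0|-M\le t.$$
In case (b), take $M>|w-v|+|t|$ and choose $y$ by (2.3.2). Under the first alternative,
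$$\rho(q,v+\psi(q,y))\le|w-v|-\tau(\psi(q,y))\le t. \tag{2.5.1}$$
In both cases the second alternative gives $\rho(q,v+\psi(q,y))\le t+\varepsilon$. Hence $\rho^*\le\bar\rho$, and Lemma 2.2 applies.

For (c), the reverse inequality follows from $\rho(q,v)\le\rho(q,v+\psi(q,y))+|\psi(q,y)|$.

For necessity, fix the data of Definition 2.3 and put $N=M+\varepsilon$. In case (a), let $X=\{\sigma\le0\}$ and
$$\phi(x,q)=x+\psi(q,y_0)+Ne,$$
except that this value is replaced by $-\infty$ when it is $>0$ and $q\in U$. Then $F(q)\subset F(0)=\{\sigma\le0\}$ on $U$, and $Ne\in\nu(y_0)$. So the problem is closed and dual feasible.

Strong duality gives $\rho^*(0)=0$, hence $\varepsilon e\in\nu(y)$ for some $y$. If (2.3.1) failed at $q$, then $\psi(q,y)+(\varepsilon+t)e$ would belong to $F(q)$ for small $t>0$. This contradicts $\varepsilon e\in\nu(y)$.

In case (b), use Lemma 2.4 with $\gamma=0$ near $0$ and $\gamma=N$ outside $U$. Again $\varepsilon e\in\nu(y)$ for some $y$, and the lemma gives (2.3.2). □

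The next result passes to the Pareto order, which [1, Theorem 2.4] excludes. A subscript $P$ means that $P=V_+\setminus\{0\}$ replaces $\operatorname{cor}V_+$ in the definitions.

**2.6. Proposition.** Let $V_+$ be pointed. Suppose that a bounded or dual feasible problem has strong duality and that $f(X)-V_+$ is $|\cdot|$-closed. Then both $\operatorname{Sup}_Pf(X)$ and $\operatorname{Inf}_P\nu_P(\mathscr D_0)$ equal the set of Pareto maxima of $f(X)$.

Proof. Put $A=f(X)$ and $W=\nu_P(\mathscr D_0)$. By Lemma 2.2,
$$V\setminus(A-V_+)=\nu(\mathscr D_0)+\operatorname{cor}V_+\subset W\subset V\setminus(A-P).$$
The first set is open, so $W+P=V\setminus(A-V_+)$. Thus $\operatorname{Inf}_PW$ consists of the Pareto maxima of $A-V_+$, which are those of $A$.

These maxima lie in $\operatorname{Sup}_PA$. Conversely, a point of $\operatorname{Sup}_PA$ lies in the closed set $A-V_+$ but not in $A-P$, so it is a Pareto maximum of $A$. □

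## 3. LOCALLY SHARP MULTIPLIERS

From now on $V_+$ is pointed and $Q\subset\mathbb R^m$ is compact, with $0\in Q$ and $m\ge1$. Euclidean norms are written $\|\cdot\|$, and $\mathcal H^d$ is Hausdorff measure.

A linear space $H$ of continuous real functions on $Q$ is *admissible* if its members are locally Lipschitz on $Q\setminus\{0\}$ and their set of common zeros is $\{0\}$. We use
$$Y=H\otimes V=\Big\{\sum_{i=1}^Np_iv_i\ \Big|\ N\ge1,\ p_i\in H,\ v_i\in V\Big\},\qquad\psi(q,y)=y(q).$$
For $V=\mathbb R^n$, each objective receives its own multiplier from $H$. A second common zero would violate (2.3.2), so that restriction is necessary.

**3.1. Definition.** The space $H$ is *locally sharp* if there is an open neighbourhood $U_0$ of $0$ such that, for all $U$ and $\eta>0$, some $p\in H$ satisfies $p\ge-\eta$ on $U_0$ and $p\ge1$ on $U_0\setminus U$.

Nothing is required outside $U_0$. It is enough that one member of $H$ has a strict local minimum at $0$.

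**3.2. Lemma.** Let $d\ge1$.

(a) If $Z\subset\mathbb R^N\setminus\{0\}$ is compact and $\mathcal H^d(Z)=0$, some linear $T\colon\mathbb R^N\to\mathbb R^d$ satisfies $\|Tz\|>1$ on $Z$.

(b) If $H$ is admissible, $Z\subset Q\setminus\{0\}$ is compact and $\mathcal H^d(Z)=0$, some $g\in H^d$ satisfies $\|g\|>1$ on $Z$.

Proof. (a) If $N>d$, the radial image of $Z\cup(-Z)$ is $\mathcal H^d$-null, so it is not the whole unit sphere. Hence some line through $0$ misses $Z$. Projection along this line lowers $N$ and preserves the hypotheses. Once $N\le d$, take a large multiple of an injection.

(b) By compactness, some $\Phi\in H^N$ has no zero on $Z$. It is Lipschitz on $Z$, so (a) applies to $\Phi(Z)$. □

**3.3. Lemma.** Let $\dim V\ge d+2$. Suppose that for all $U$ and $\eta>0$ there are $p\in H$ and $g\in H^d$ such that every $q$ satisfies
$$\max\{|p(q)|,\|g(q)\|\}\ge1\quad\text{or}\quad\big(q\in U,\ p(q)\ge-\eta,\ \|g(q)\|\le\eta\big). \tag{3.3.1}$$
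Then $\psi$ is laterally sharp.

Proof. Fix $U$, $M$ and $\varepsilon\le1$, and put $\delta=\varepsilon/(4M+4)$. Choose a subspace $V_0\ni e$ of dimension $d+2$ and a vector $z\in V_0\setminus\mathbb Re$. Pointedness gives $\tau(z)>\sigma(z)$. The vector
$$u=\frac{z-\sigma(z)e}{\tau(z)-\sigma(z)}-\delta e$$
has $\sigma(u)=-\delta$ and $\tau(u)=1-\delta$. Thus $\mathbb Ru\cap V_+=\{0\}$.

Separate this line strictly from a compact convex base of $V_0\cap V_+$. We obtain a hyperplane $L$ of $V_0$ with $u\in L$ and $L\cap V_+=\{0\}$. Extend $u$ to a basis $u,v_1,\dots,v_d$ of $L$. Since $\tau>0$ on $L\setminus\{0\}$, there is $c>0$ such that
$$\tau\Big(tu+\sum s_iv_i\Big)\ge c\max\{|t|,\|s\|\}\qquad\forall(t,s)\in\mathbb R\times\mathbb R^d. \tag{3.3.2}$$

Choose $\eta$ with $(M/c)\,\eta\,(1+\sum|v_i|)\le\varepsilon/2$, take $p,g$ from (3.3.1), and put
$$y=\frac Mc\Big(pu+\sum g_iv_i\Big).$$
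The first alternative of (3.3.1) gives $\tau(y(q))\ge M$.

Under the second, $q\in U$ and $y(q)=tu+r$ with $t\ge0$ and $|r|\le\varepsilon/2$. If $t\ge2M+2$, then $\tau(y(q))\ge t(1-\delta)-\varepsilon/2\ge M$. Otherwise $\sigma(y(q))\ge-t\delta-\varepsilon/2\ge-\varepsilon$. □

**3.4. Theorem (localization).** Let $H$ be admissible, and assume one of the following.

(a) $H$ is locally sharp and $\dim V\ge m+3$.

(b) Some $p_0\in H$ has a strict local minimum at $0$ and a Lebesgue null set of zeros, and $\dim V\ge m+2$.

(c) $H$ is finite-dimensional, $Q$ and the members of $H$ are semialgebraic, and $\dim V\ge m+3$. Moreover, for some neighbourhood $Q'$ of $0$ and some finite-dimensional space $V'$ with a closed pointed solid cone, $H\otimes V'$ gives strong duality for all closed bounded problems with perturbation set $Q'$.

Then a bounded problem satisfies
$$\operatorname{Sup}f(X)=\operatorname{Inf}\nu(\mathscr D_0)$$
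if and only if it is closed.

Proof. By Theorem 2.5(c) and Lemma 3.3, it suffices to verify (3.3.1). We use $d=m+1$ in (a) and (c), and $d=m$ in (b).

(a) Lemma 3.2 gives $g\in H^{m+1}$ with $\|g\|>1$ on $Q\setminus U_0$. Shrink $U$ so that $U\subset U_0$ and $\|g\|\le\eta$ on $U$. Then take $p$ from Definition 3.1.

(b) The set $Z=\{q\ne0\mid p_0(q)=0\}$ is compact and $\mathcal H^m$-null. Choose $g\in H^m$ with $\|g\|>1$ on $Z$. Shrink $U$ to an open set on which $p_0\ge0$ and $\|g\|\le\eta$. The compact set $\{q\notin U\mid\|g(q)\|\le1\}$ contains no zero of $p_0$. So a large positive multiple of $p_0$ serves as $p$.

(c) We use the following covering bound [15, Chapter 5]. In a semialgebraic family of subsets of a ball, each of dimension at most $m$, every member can be covered by $Cr^{-m}$ balls of radius $r\in(0,1]$. The constant $C$ depends only on the family.

Let $e'$ be the chosen core point of $V'_+$. By Theorem 2.5(b), there are $y_k\in H\otimes V'$ such that every $q\in Q'$ satisfies $\tau(y_k(q))\ge1$ or
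$$\|q\|<1/k\quad\text{and}\quad y_k(q)\geqq-k^{-2}e'. \tag{3.4.1}$$
Choose $\Phi\in H^{m+1}$ with $\|\Phi\|\ge1$ outside $Q'$, and put $\Theta_k=(y_k,\Phi)$. Give $V'\times\mathbb R^{m+1}$ a Euclidean norm dominating the norms of both factors. Then every $q\in Q$ satisfies $\|\Theta_k(q)\|\ge1$ or (3.4.1).

Since $H\otimes V'$ is finite-dimensional, the compact sets
$$Z_k=\big\{\Theta_k(q)/\|\Theta_k(q)\|\ \big|\ q\in Q,\ \|\Theta_k(q)\|\ge1\big\}$$
belong to one semialgebraic family of sets of dimension at most $m$. Along a subsequence they are all empty, or they converge in the Hausdorff metric to a set $Z$. In the first case put $T=0$. In the second, the covering bound gives $\mathcal H^{m+1}(Z)=0$, and we take $T$ from Lemma 3.2(a).

For large $k$ in this subsequence, $g=T\Theta_k$ satisfies $\|g\|\ge1$ wherever $\|\Theta_k\|\ge1$. Note that $T$ does not depend on $k$.

Choose a linear functional $\ell$ with $\ell(z)\ge|z|$ on $V'_+$, and put $p=k\,\ell\circ y_k$. At a point satisfying (3.4.1) and $|p(q)|<1$,
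$$p(q)\ge-\frac{\ell(e')}k,\qquad |y_k(q)|\le\frac1k+\frac{\ell(e')+1}{k^2}.$$
Also, $\Phi(q)\to0$ as $q\to0$. Hence $g$ tends to zero uniformly at these points, and (3.3.1) holds for large $k$. □

Thus, for admissible finite-dimensional semialgebraic $H$ and $m+3\le\dim V<\infty$, strong duality for all closed bounded problems depends only on the behaviour of $H$ near $0$. It does not depend on $V$ or its cone.

**3.5. Theorem (optimality of the dimensions).** For every $m\ge1$ there are, on closed balls in $\mathbb R^m$, admissible spaces of the following kinds.

(a) A locally sharp space of $C^\infty$ functions for which strong duality fails for some problem whenever $\dim V\le m+2$.

(b) A space of polynomials, containing a function $p_0$ as in Theorem 3.4(b), for which strong duality fails for some problem whenever $\dim V\le m+1$.

The pointed cone $V_+$ is arbitrary. The problems have $X$ compact and $\phi\colon X\times Q\to V$ continuous.

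Proof. It suffices to disprove lateral sharpness. Indeed, the test problem in the proof of Theorem 2.5(b) has compact $X$ here, and $\gamma$ can be chosen continuous. We begin with the simpler example.

(b) Write $s=\|q\|^2$ and $Q=\{s\le3\}$. Let $H$ be spanned by the components of
$$\Phi(q)=\big((s-1)(s-3)q,\ s(2-s)\big)\in\mathbb R^{m+1}.$$
This space is admissible, and we can take $p_0=s(2-s)$.

Fix a unit vector $\xi$. As $s$ runs from $1$ to $3$, $\Phi(-\sqrt s\,\xi)$ runs from $(0,1)$ to $(0,-3)$ in the half-plane $\mathbb R_+\xi\times\mathbb R$ and avoids the origin. So $\Phi(\{1\le s\le3\})$ meets every open ray from $0$.

Every $y\in Y$ has the form $T\Phi$ with $T$ linear. Since $\dim(V/\mathbb Re)\le m$, the map $T$ sends some such ray into $-\mathbb R_+e$. Hence $\tau(y(q))\le0$ at a point with $\|q\|\ge1$, and (2.3.2) fails for the open unit ball.

(a) *Step 1: a consequence of the Borsuk–Ulam theorem.* Let $\dim V\le m+2$ and $u\in V\setminus\{0\}$. Let $G\colon S^m\to V$ be continuous and odd, with $|G|\le C$. We claim that
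$$\tau(G(\xi)+tu)\le0\quad\text{for some }\xi\in S^m\text{ and }|t|\le4C/|u|. \tag{3.5.1}$$

After scaling and a change of sign, $\tau(u)=|u|=1$. If $\sigma(u)\ge1/2$, take $t=-2C$.

Otherwise $u$ and $e$ are independent, and $V/\operatorname{span}\{u,e\}$ has dimension at most $m$. A continuous odd map of $S^m$ into such a space has a zero. Thus $G(\xi)=\alpha u+\beta e$ for some $\xi$, and by oddness we may assume $\beta\le0$. Moreover,
$$|\alpha|/2\le|\alpha|(\tau(u)-\sigma(u))=\tau(G(\xi))-\sigma(G(\xi))\le2C.$$
Take $t=-\alpha$.

*Step 2: construction of $H$.* Let $Q=\{\|q\|\le4\}$ and $B_k=\{\|q\|\le1/(2k)\}$. Choose a closed ball $D\subset\{2<\|q\|<4\}$ and a smooth map $\pi\colon\mathbb R^m\to S^m$ with $\pi(D)=S^m$.

Choose smooth functions $\chi_k,\theta$ with values in $[0,1]$ as follows. The function $\chi_k$ equals $1$ on $B_k$ and $0$ for $\|q\|\ge1/k$. The function $\theta$ vanishes on the closed unit ball and equals $1$ exactly on $D$. Let $H$ be the linear span of
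$$p_k(q)=\chi_k(q)\,q_1^{2k+1}+1-\chi_k(q)-\theta(q)+\theta(q)\,a_k(\pi(q)),\qquad k\ge1,$$
where the $a_k$ are smooth odd functions on $S^m$, specified below.

On the unit ball we have $-1/k\le p_k\le1$, and $p_k=1$ where $\|q\|\ge1/k$. So $H$ is locally sharp.

On $B_l$ we have $p_k=q_1^{2k+1}$ for $k\le l$. By Lagrange interpolation there are constants $\lambda_l>0$, independent of $V$ and of the $a_k$, such that
$$\max_{B_l}\Big|\sum_{k\le l}p_ku_k\Big|\le1\quad\Longrightarrow\quad|u_k|\le\lambda_l\quad(k\le l). \tag{3.5.2}$$

Put $k_0=m+2$. Let $a_1,\dots,a_{m+1}$ be the coordinate functions and let $a_{k_0}=0$. Then $p_1,\dots,p_{m+1}$ have no common zero on $D$, and $p_{k_0}>0$ outside $D$ and the unit ball. So $H$ is admissible.

For $k>k_0$ proceed recursively. Put $C_k=\lambda_k\sum_{i<k}\max|a_i|$, and choose $\eta_k>0$ such that
$$\lambda_k\sum_{i<k}|a_i(\xi)-a_i(\xi')|\le2^{-k}\quad\text{whenever }\operatorname{dist}(\xi,\xi')\le\eta_k. \tag{3.5.3}$$
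Choose $a_k$ so that it takes every value in $[-2^{k+4}C_k,2^{k+4}C_k]$ on each spherical ball of radius $\eta_k$. To do so, prescribe the two extreme values on two disjoint, sufficiently dense finite sets whose union has no antipodal pair, and interpolate by a smooth odd function.

*Step 3: behaviour near $0$.* Suppose that a finite sum $y=\sum p_ku_k$ satisfies (2.3.2) with $U=\operatorname{int}B_{k_0}$, $M=1$ and $\varepsilon=1/4$. Put
$$y_l=\sum_{k\le l}p_ku_k,\qquad \mu_l=\max_{B_l}|y_l|.$$
For large $l$ we have $y_l=y$, so $\mu_l\to0$. Let $j\ge k_0$ be least such that $\mu_l<1/2$ for all $l>j$. We show that $|y-y_j|\ge1/4$ somewhere on $B_j$.

If $\mu_j\ge1/2$, continuity and oddness of $y_j$ on $B_j$ give a point $q$ with $|y_j(q)|=1/2$ and $\sigma(y_j(q))=-1/2$. By (2.3.2), $\tau(y(q))\ge1$ or $\sigma(y(q))\ge-1/4$. Either gives the assertion.

If $\mu_j<1/2$, minimality forces $j=k_0$. At a boundary point of $B_j$ we then have $\tau(y)\ge1$ and $|y_j|<1/2$, which again gives the assertion.

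Consequently $\sum_{k>j}|u_k|\ge1/4$. Fix $k>j$ with $|u_k|\ge2^{-k-2}$. By (3.5.2),
$$|u_i|\le\lambda_l\quad\text{whenever }l\ge k\text{ and }i\le l. \tag{3.5.4}$$

*Step 4: behaviour on $D$.* Put $G_l=\sum_{i\le l}a_iu_i$. By (3.5.4), $|G_{k-1}|\le C_k$. So (3.5.1) gives $\xi$ and $|t|\le2^{k+4}C_k$ with $\tau(G_{k-1}(\xi)+tu_k)\le0$.

Choose $\xi_k$ within $\eta_k$ of $\xi$ such that $a_k(\xi_k)=t$. Then (3.5.3) and (3.5.4) give $\tau(G_k(\xi_k))\le2^{-k}$. For $l>k$, choose $\xi_l$ within $\eta_l$ of $\xi_{l-1}$ such that $a_l(\xi_l)=0$. In the same way,
$$\tau(G_l(\xi_l))\le\tau(G_{l-1}(\xi_{l-1}))+2^{-l}.$$
Hence $\tau(G_l(\xi_l))<1$ for all $l\ge k$.

For large $l$ we have $y=G_l\circ\pi$ on $D$. Thus $\tau(y(q))<1$ at some $q\in D$. Since $D\cap U=\emptyset$, this contradicts (2.3.2). □

**3.6. Remark.** The polynomial space in the proof of (b) gives strong duality for all closed bounded problems exactly when $\dim V\ge m+2$.

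Its basic function is not almost sharp for any $V$. Indeed, (2.3.1) with $y_0=0$, composed with a linear functional $b\ge\sigma$, would produce a member of $H$ that is positive on $\{1\le s\le3\}$. This is impossible, because the image of that set under $\Phi$ meets every ray.

So [1, Theorem 2.7] does not apply to this space. By Theorem 2.5(a), boundedness in Theorem 3.4 cannot be weakened to dual feasibility. We do not know whether $m+2$ suffices in Theorem 3.4(c).

## 4. DUAL ATTAINMENT

In this section $H$ is admissible and complete in a norm satisfying $\|p\|_H\ge\max_Q|p|$.

**4.1. Definition.** The space $H$ is *locally steep* if there are $R,C>0$ such that, for every $r\in(0,R)$, some $p\in H$ satisfies $\|p\|_H\le C$ and $p(q)\ge1$ for $r\le\|q\|\le R$.

**4.2. Lemma.** Let $H$ be locally steep and put $Q_R=\{q\in Q\mid\|q\|\le R\}$. Let $\omega\colon Q_R\to[0,\mu]$ be continuous at $0$, with $\omega(0)=0$. Then some $p\in H$ satisfies $p\ge\omega$ on $Q_R$ and $\|p\|_H\le2C\mu$.

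Proof. We may assume $\mu>0$. Choose $r_1<R$ so that $\omega\le\mu/4$ for $\|q\|<r_1$. Given $r_j$, take $p_j$ from Definition 4.1, and choose $r_{j+1}\in(0,r_j)$ so that $p_j\ge-1/8$ for $\|q\|<r_{j+1}$.

At each point of $Q_R$, at most one $p_j$ is below $-1/8$, and that one is at least $-C$. Let $\bar p$ be the mean of $N\ge8C$ of these functions. Then $\|\bar p\|_H\le C$, $\bar p\ge-1/4$ on $Q_R$, and $\bar p\ge1$ for $r_1\le\|q\|\le R$.

Therefore $\max\{0,\omega-\mu\bar p\}$ satisfies the hypotheses with $\mu/2$ in place of $\mu$. Iterate, as in [14], and sum the resulting series in $H$. □

**4.3. Theorem (Sup-Min duality).** Let $\dim V\ge m+2$. The equality
$$\operatorname{Sup}f(X)=\operatorname{Min}\nu(\mathscr D_0)$$
holds for all closed bounded problems if and only if $H$ is locally steep. The number $m+2$ cannot be lowered.

Proof. *Sufficiency.* By Lemma 3.2(b) with $d=m+1$ and (3.3.2) with $d=m$, there is $G\in H\otimes V$ with $\tau(G)\ge0$ on $Q$ and $\tau(G)\ge2$ for $\|q\|\ge R$.

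Put $\kappa=\min\{1,1/(2C)\}$. Lemma 4.2 gives $p_1$ with $\|p_1\|_H\le1$ and $p_1\ge\min\{|G|,\kappa\}$ on $Q_R$. Then $y_1=G+p_1e$ satisfies, at every $q$,
$$\tau(y_1(q))\ge\kappa\quad\text{or}\quad\big(q\in Q_R\text{ and }y_1(q)\geqq0\big).$$

Let $\phi\leqq w$ be closed and let $v\in\operatorname{Sup}f(X)$. Lemma 4.2 applies to $\omega=\max\{0,\rho(\cdot,v)\}$ and gives $p_2\ge\omega$ on $Q_R$. Put
$$y=ty_1+p_2e,\qquad t=(|w-v|+\|p_2\|_H)/\kappa.$$
At every $q$, either $\tau(y(q))\ge|w-v|$ or $y(q)\geqq\omega(q)e$. By the first inequality of (2.5.1), or by (2.1.1), we get $\rho(q,v+y(q))\le0$.

Thus $v\in\nu(y)$, and $\rho^*(v)=0$ by weak duality. Lemma 2.2 and (2.1.1) give the equality.

*Necessity.* Suppose that $H$ is not locally steep. For each $n$ there is $r_n\in(0,1/n)$ such that no $p$ with $\|p\|_H\le n^2$ satisfies $p\ge1$ for $r_n\le\|q\|\le1/n$. Apply Lemma 2.4 with $N=1$ and
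$$\gamma(q)=\sup_n n^{-1}\min\{1,\|q\|/r_n\}.$$

If $0\in\nu(y)$, continuity of $y$ forces $y\geqq\gamma e$ near $0$. Take a linear functional $b\ge\sigma$, which exists by the Hahn–Banach theorem. Then $p=b\circ y\in H$ and $p\ge\gamma$ near $0$. For large $n$, the function $np$ contradicts the choice of $r_n$. So the supremal point $0$ is not attained by the dual.

*Optimality.* Add to the polynomial space of Theorem 3.5(b) all functions
$$\max\{0,1-\|q\|\}\sum_{k\ge1}c_k\min\{1,2^k\|q\|\},\qquad c\in\ell^1.$$
Give the resulting space the quotient norm induced by the sum of the maximum norm of the polynomial and the $\ell^1$ norm of $c$. It is complete, admissible and locally steep, with $R=1/2$ and $C=2$.

The added functions vanish for $\|q\|\ge1$. Hence the proof of Theorem 3.5(b) still gives a duality gap whenever $\dim V\le m+1$. □

## REFERENCES

[1] Tran Quoc Chien: Perturbation theory of duality in vector nonconvex optimization via the abstract duality scheme. Kybernetika *25* (1989), 3, 169–174.

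[2] P. O. Lindberg: A generalization of Fenchel conjugation giving generalized Lagrangians and symmetric nonconvex duality. In: Survey of Mathematical Programming I (A. Prékopa, ed.), North-Holland, Amsterdam 1979.

[3] E. J. Balder: An extension of duality-stability relations to nonconvex optimization problems. SIAM J. Control Optim. *15* (1977), 329–343.

[4] S. Dolecki and S. Kurcyusz: On Φ-convexity in extremal problems. SIAM J. Control Optim. *16* (1978), 277–300.

[5] A. M. Rubinov, X. X. Huang and X. Q. Yang: The zero duality gap property and lower semicontinuity of the perturbation function. Math. Oper. Res. *27* (2002), 775–791.

[6] M. V. Dolgopolik: Convergence analysis of primal-dual augmented Lagrangian methods and duality theory. arXiv:2409.13974.

[7] X. X. Huang and X. Q. Yang: Duality and exact penalization for vector optimization via augmented Lagrangian. J. Optim. Theory Appl. *111* (2001), 615–640.

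[8] N. Q. Huy and D. S. Kim: Duality in vector optimization via augmented Lagrangian. J. Math. Anal. Appl. *386* (2012), 473–486.

[9] J.-W. Peng, R. Kasimbeyli, F. Flores-Bazán and J.-C. Yao: Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation. arXiv:2612.34844.

[10] F. García-Castaño and M. Á. Melguizo-Padial: Process-based Lagrange multipliers for nonconvex set-valued optimization. arXiv:2602.06186.

[11] A. Dunbar, S. Sinha and A. J. Schaefer: Relaxations and duality for multiobjective integer programming. Math. Programming (2024), 577–616, doi:10.1007/s10107-023-02022-7.

[12] M. Brun, T. Perini, S. Sinha and A. J. Schaefer: On the strength of Lagrangian duality in multiobjective integer programming. Math. Programming (2025), 683–715, doi:10.1007/s10107-024-02121-z.

[13] C. Gerth and P. Weidner: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. *67* (1990), 297–320.

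[14] E. Bishop: A minimal boundary for function algebras. Pacific J. Math. *9* (1959), 629–642.

[15] Y. Yomdin and G. Comte: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics 1834, Springer, Berlin 2004.
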